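# CAN AN EDIT FORGET WHAT IT ERASES? A THIRD FLOOR FOR VERTICAL FEDERATED UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local editing lowers the recoverable share of a departed party's signal from its unedited level $\rho$ toward a floor $\varepsilon$ set by the utility requirement. The edit is computed from the departed party's data, and it stays deployed after those data are purged. We determine how much it has to remember. In the linear-decoding model of CLEAVE, the worst-case answer changes abruptly at a third floor,
$$\varepsilon^{\mathrm M}=\Big(\frac{\sqrt\rho+\sqrt\varepsilon}{2}\Big)^2 .$$
Consider $m$ editing parties, $p$ footprint coordinates, $q$ label coordinates and total embedding width $d$. Every fixed level above $\varepsilon^{\mathrm M}$ is reachable while retaining $O(mpq)$ nats about the footprint, whatever the width and the cross-party correlations. Every fixed level below it requires $\Omega(dp)$ nats on sufficiently wide Gaussian federations that we construct, even with nonlinear, randomized adapters. For $0<\varepsilon<\rho$, $q\ge4p$ and large $d/(mq)$, we give matching bounds throughout a neighborhood of $\varepsilon^{\mathrm M}$. The upper bounds call an exact solver for the editing floor and carry no running-time guarantee.

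## 1 INTRODUCTION

In vertical federated learning, institutions hold different features of one population. Because those features are correlated, the retained embeddings still predict a departed party's embedding after retraining. CLEAVE (Anonymous, 2027) lowers this leakage by giving each retained party a linear adapter. Its analysis identifies two floors: the leakage of the unedited embeddings, and the least leakage of a local edit at the required utility.

CLEAVE then purges the departed party's cache and the statistics derived from it. The adapters are themselves derived from that cache, and they cannot be purged. At exact utility this is harmless, since an optimal edit can be computed without the departed party. At relaxed utility, where the protocol runs, the best edit depends on what it erases. This leads to a first question: ***I) How far below the first floor can an edit go while remembering little about the departed party?***

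Certified removal (Guo et al., 2020) asks that the released state be nearly independent of the deleted data. A departing party may want that guarantee together with low leakage. This leads to a second question: ***II) Can a better protocol, perhaps nonlinear or randomized, reach the second floor and keep such a guarantee?***

If it cannot, the deployer must trade one promise against the other. This leads to a third question: ***III) How much information does each further reduction cost?***

We measure the *retention* of an edit by its mutual information with the departed party's regression coefficients. Our contributions are:

❶ ***Third Floor.*** For every federation, a menu of $\exp(O(mpq/\eta^2))$ edits can be fixed from the retained data alone. For every footprint, some entry meets the utility requirement and has leakage at most $\varepsilon^{\mathrm M}+O(\eta)$ (Theorem 2).

❷ ***Matching Obstruction.*** For any floors $0\le\varepsilon<\rho\le1$, we construct federations in which passing $\varepsilon^{\mathrm M}$ by a fixed margin requires retention linear in the width. The same holds for the certified-removal parameter, when its additive error is small relative to the margin (Theorem 5).

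❸ ***Sharp Transition.*** For $0<\varepsilon<\rho$, $q\ge4p$ and wide embeddings, we determine the worst-case retention near $\varepsilon^{\mathrm M}$ up to factors depending only on $\varepsilon/\rho$. As a function of the width, it is bounded above the third floor, logarithmic at it, and linear below it (Theorem 6).

## 2 PRELIMINARIES

**Local editing.** The $m$ editing parties emit $H=(H_1,\dots,H_m)\in\mathbb R^d$ with covariance $\Sigma\succ0$. The label is $y\in\mathbb R^q$, the departed party's footprint is $Z\in\mathbb R^p$, and all variables are centered. Put
$$U=\frac{\Sigma^{-1/2}\Sigma_{Hy}}{\sqrt{\operatorname{Tr}\Sigma_{yy}}},\qquad V=\frac{\Sigma^{-1/2}\Sigma_{HZ}}{\sqrt{\operatorname{Tr}\Sigma_{ZZ}}}.$$
An edit is a block-diagonal matrix $A$, and $T_A$ is the orthogonal projector onto $\operatorname{col}(\Sigma^{1/2}A^\top)$. Matrix norms and inner products are Frobenius. By Lemma 1 of Anonymous (2027), the shares of $Z$ and $y$ that linear least squares recovers from $AH$ are
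$$\mathcal L(A)=\|T_AV\|^2,\qquad \mathcal U(A)=\|T_AU\|^2. \tag{1}$$
Fix a utility requirement $\tau\le\|U\|^2$, and call $A$ *feasible* if $\mathcal U(A)\ge\tau$. The two floors are $\rho(V)=\|V\|^2$ and $\varepsilon^{\mathrm B}(V)=\min_{A\text{ feasible}}\mathcal L(A)$.

**Retention.** A *federation* consists of $\Sigma$, $U$, $\tau$ and the block partition, none of which involves the footprint. A *mechanism* knows the federation, reads $V$, and outputs a possibly random feasible edit. Under a prior on $V$, its retention is $I(V;A)$, in nats.

Fix the sizes $m,p,q,d$ and levels $0\le\varepsilon<\rho\le1$. A prior is *admissible* if $\rho(V)\le\rho$ and $\varepsilon^{\mathrm B}(V)\le\varepsilon$ almost surely. The worst-case cost of the level $\ell$ is
$$\mathcal R(\ell)=\sup_{\text{federation, admissible prior}}\ \ \inf_{\text{mechanism}:\ \mathbb E\mathcal L(A)\le\ell} I(V;A). \tag{2}$$
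Throughout,
$$r=mpq,\qquad n=dp,\qquad b=\sqrt{\varepsilon/\rho},\qquad M=\tfrac{1+b}{2},\qquad \varepsilon^{\mathrm M}=\rho M^2 .$$

**Threat model.** As in CLEAVE, the surviving state includes the installed adapters. We hold the retained encoders fixed, for instance after retraining, and count only the dependence that the edit adds. A mechanism is *$(\xi,\delta_0)$-certified* if some law $\pi$, chosen without the footprint, satisfies $\Pr(A\in S\mid V)\le e^\xi\pi(S)+\delta_0$ for all $V$ and $S$, and likewise with the two laws exchanged.

**Observation 1**

*An edit that attains the second floor can disclose all of $V$.*

Take one party, orthogonal unit vectors $U$ and $w$, the footprint $V=(U-w)/\sqrt2$, and $\tau=1/2$. Zero leakage means $T_A\preceq I-VV^\top$. The vector $(I-VV^\top)U=(U+w)/2$ has squared norm exactly $1/2$, so feasibility forces $T_AU=(U+w)/2$. Anyone who reads the adapter recovers $w=2T_AU-U$.

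**Observation 2**

*An edit can go part of the way without that disclosure.*

In the same example, keep the direction $(U+w')/\sqrt2$ for a uniformly random unit vector $w'\perp U$. This edit is feasible and independent of $w$, and its leakage tends to $1/4$ as $d\to\infty$. Here $\rho=1$ and $\varepsilon=0$, so $1/4=\varepsilon^{\mathrm M}$. The example relies on symmetry, but we show that the level $\varepsilon^{\mathrm M}$ can be approached in every federation.

## 3 METHODOLOGY

### 3.1 OVERVIEW

Three constructions answer the three questions. Proxy Editing approaches the third floor for every footprint. Posterior Editing approaches and crosses it at the optimal information cost. Hidden-Frame Federations supply the lower bounds. Appendix B contains the formal statements and proofs.

### 3.2 PROXY EDITING

**Motivation.** Running the floor solver on $V$ can copy $V$ into the adapter. We run it on a proxy that has a short description.

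**The midpoint.** If $X$ is any orthogonal projection of $V$, then $\|X-V/2\|=\|V\|/2$. The optimal projector $T^*$ for $V$ therefore satisfies
$$\|T^*X\|\le\tfrac12\big(\|T^*V\|+\|V\|\big).$$
The solver applied to $X$ finds a projector at least this good for $X$. That projector can fail on $V$ only by exposing part of $V-X$.

**Correcting the proxy.** The exposed part lies in a known space of dimension at most $r$, so $O(r)$ nats describe it well enough to improve the proxy. After at most $6/\eta^2$ corrections,
$$\sqrt{\mathcal L(A)}\le\frac{\sqrt{\rho(V)}+\sqrt{\varepsilon^{\mathrm B}(V)}}2+\eta\sqrt{\rho(V)}. \tag{3}$$
The possible outputs form a menu of at most $\exp(11r/\eta^2)$ edits (Theorem 2). No prior is needed.

### 3.3 POSTERIOR EDITING

**Motivation.** The midpoint inequality is nearly tight only for proxies near one particular point, when $\varepsilon>0$. Successive conditional means of $V$ have orthogonal increments, so they cannot keep taking large steps while staying near that point. This gives a much smaller bound on the number of corrections.

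**The mechanism.** Given a prior, we draw a substitute footprint from the current posterior and propose its optimal edit. If the proposal is inadequate, we reveal a noisy copy of what it exposes and repeat. To cross the third floor, we correlate the substitute slightly with the true footprint. A correlation of order $\eta$ costs $O(n\eta^2)$ nats, and only a bounded number of rounds need it. For $0<\varepsilon<\rho$ and small $\eta$, Theorem 4 gives
$$\mathcal R(\varepsilon^{\mathrm M}+\rho\eta)\le Cr\log\tfrac1\eta,\qquad \mathcal R(\varepsilon^{\mathrm M}-\rho\eta)\le C\big(r\log\tfrac1\eta+n\eta^2\big), \tag{4}$$
where $C$ depends only on $\varepsilon/\rho$.

### 3.4 HIDDEN-FRAME FEDERATIONS

**Motivation.** An edit spends its utility slack on two decisions: which task directions to weaken, and which free directions to mix into them. We hide the right answer to both.

**The federation.** Let $p\le q$ and $N>p$. Each party holds $q$ task coordinates $H_c^{\mathrm t}$ and $N$ free coordinates, with $H\sim\mathcal N(0,I_d)$ and $d=m(q+N)$. Let $a_c$ and $w_c$ be independent uniformly random orthonormal $p$-frames in the task and free coordinates of party $c$. Set
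$$y=\frac1{\sqrt m}\sum_cH_c^{\mathrm t},\qquad V_c=\sqrt{\frac{\rho}{mp}}\Big(\sqrt M\,a_c-\sqrt{1-M}\,w_c\Big),\qquad \tau=1-(1-M)\frac pq. \tag{5}$$
The footprint is $Z=V^\top H+\sqrt{(1-\rho)/p}\,\zeta$, with independent standard Gaussian $\zeta$. The retained records $(H,y)$ have the same law for every $V$, so retraining has zero retention.

**The bound.** The two floors are exactly $\rho$ and $\varepsilon$. By Theorem 5, every mechanism with retention $\xi$ satisfies
$$\sqrt{\mathbb E\mathcal L}\ \ge\ \frac{\sqrt\rho+\sqrt\varepsilon}2-\frac{\sqrt\rho-\sqrt\varepsilon}2\sqrt{\frac{2\xi}{mp(N-p)}}. \tag{6}$$
This also holds for nonlinear adapters with independent private randomness.

## 4 RESULTS

**The transition.** Suppose $0<\varepsilon<\rho$, $q\ge4p$, $m$ divides $d$, and $|s|+\sqrt{mq/d}$ is below a constant depending on $\varepsilon/\rho$. Theorem 6 states that
$$\mathcal R(\varepsilon^{\mathrm M}+\rho s)=\Theta\!\left(mpq\,\log\frac1{|s|+\sqrt{mq/d}}\ +\ dp\,\min(s,0)^2\right). \tag{7}$$

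Table 1: The three regimes of Eq. (7). Constants depend only on $\varepsilon/\rho$.

| Target | Range of $s$ | Worst-case retention |
|---|---|---|
| Above the third floor | $s\ge\sqrt{mq/d}$ | $\Theta(mpq\log(1/s))$ |
| At the third floor | $\lvert s\rvert\le\sqrt{mq/d}$ | $\Theta(mpq\log(d/(mq)))$ |
| Below the third floor | $s\le-\sqrt{mq/d}$ | $\Theta(dp\,s^2+mpq\log(1/\lvert s\rvert))$ |

Rounding $V$ to a net and running the solver reaches any fixed level above $\varepsilon$ with $O(dp)$ nats. By Eq. (6), no mechanism improves on this order at a fixed level in $(\varepsilon,\varepsilon^{\mathrm M})$ as the width grows.

**Certified removal.** Randomizing over the menu gives an $(11r/\eta^2,0)$-certified mechanism that satisfies Eq. (3) with probability $1-\exp(-\Omega(r/\eta^2))$. Conversely, every $(\xi,\delta_0)$-certified mechanism obeys Eq. (6) with $\mathbb E\mathcal L+\rho\delta_0$ and $\xi+\delta_0$ in place of $\mathbb E\mathcal L$ and $\xi$. As $\delta_0\to0$, the third floor is therefore the exact worst-case limit of certified removal with a width-independent parameter.

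**Utility level.** Adding one party places the obstruction at any requirement $\tau\in[M,1)$ (Appendix B.6). At exact utility, the edit in Theorem 3 of Anonymous (2027) attains the second floor with zero retention. That property thus fails for arbitrarily small utility slack.

For scale, CLEAVE reports recovered shares of $0.727$ and $0.331$ on Letter at utility ratio $0.85$. In our federations with these floors and this ratio, the limit with bounded retention is about $0.510$. This illustrates the worst case and is not a measurement of Letter.

## 5 CONCLUSION

Low leakage and independence from the deleted data are compatible down to a definite level: the midpoint, in square-root scale, of CLEAVE's two floors. Above it, the adapters need an amount of information that does not grow with the embedding width. A fixed margin below it, they must in the worst case retain a constant number of nats per regression coefficient of the departed party. A deletion certificate that claims such a level should therefore also account for the adapters.

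## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## REFERENCES

Scott Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.

Anonymous. Is retraining enough? Coordinated local editing for certified vertical federated unlearning. Under review at ICLR, 2027.

Nora Belrose et al. LEACE: Perfect linear concept erasure in closed form. In *NeurIPS*, 2023.

Yeshwanth Cherapanamjeri, Sumegha Garg, Nived Rajaraman, Ayush Sekhari, and Abhishek Shetty. The space complexity of learning-unlearning algorithms. In *COLT*, 2025.

Somnath Basu Roy Chowdhury et al. Fundamental limits of perfect concept erasure. arXiv:2503.20098, 2025.

Ahmed El Alaoui and Andrea Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

Alan Frieze and Ravi Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

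Masatoshi Fujii and Fumio Kubo. Buzano's inequality and bounds for roots of algebraic equations. *Proc. Amer. Math. Soc.*, 1993.

Chuan Guo, Tom Goldstein, Awni Hannun, and Laurens van der Maaten. Certified data removal from machine learning models. In *ICML*, 2020.

*How many labels does concept erasure need? A lower bound for prior-free erasers and the price of a dictionary prior.* arXiv:2612.27328, 2026.

Luka Radić, Vikrant Singhal, and Amartya Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

V. M. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Math. USSR-Sbornik*, 1974.

Richard Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.

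Chong Xiao Wang, Yang Song, and Wee Peng Tay. Arbitrarily strong utility-privacy tradeoff in multi-agent systems. arXiv:2001.05618, 2020.

Jiaheng Wei et al. Rethinking federated unlearning via the lens of memorization. arXiv:2605.24545, 2026.

Aolin Xu and Maxim Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

## A Related Work

**Editing and erasure.** The model, Eq. (1) and the first two floors are due to Anonymous (2027). Wang et al. (2020) study local compression and noise under an estimation-privacy constraint. Belrose et al. (2023) give optimal linear erasers, and Chowdhury et al. (2025) bound the utility of perfect erasure. These works control what the outputs of a map reveal, whereas we control what the map itself reveals. The closest lower bound we know, arXiv:2612.27328, counts the labeled examples that a prior-free eraser needs. Our mechanisms may know $V$ exactly and pay only for what they keep.

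**Memory in unlearning.** Cherapanamjeri et al. (2025) and Radić et al. (2026) bound what must be stored before a request in order to imitate retraining. We bound what must remain after the request in order to leak less than retraining. Wei et al. (2026) also describe federated unlearning through the information a model holds about deleted data.

**Techniques.** Lemma 1(i) is a projector form of Buzano's inequality (see Fujii & Kubo, 1993). Correcting a proxy until it passes a test follows Frieze & Kannan (1999) and Aaronson (2005). Reducing posterior correlations by cheap observations follows correlation rounding (Raghavendra & Tan, 2012) and stochastic localization (El Alaoui & Montanari, 2022). Lemma 3 combines the scaling of Sinkhorn (1964) with the moment comparison of Sidelnikov (1974). The change of measure in Theorem 5 is standard (Xu & Raginsky, 2017). To our knowledge, the third floor and the law in Eq. (7) are new.

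## B Proofs of Theoretical Results

### B.1 Assumptions and Scope

Covariances are exact, and decoders have no norm constraint. The projector $T_A$ depends continuously on the row spaces of the blocks, which range over a finite union of products of Grassmannians. Hence the minimum defining $\varepsilon^{\mathrm B}$ is attained.

Edits of rank at most $mq$ suffice. Given $A$, write $T_AU=\Sigma^{1/2}W$ with $\operatorname{col}(W)\subseteq\operatorname{col}(A^\top)$. Let $A'_c$ project onto the column space of the block $W_c$, which has dimension at most $q$. Then
$$\operatorname{col}(W)\subseteq\operatorname{col}(A'^\top)\subseteq\operatorname{col}(A^\top),$$
so $T_{A'}\preceq T_A$ and $T_{A'}U=T_AU$. Thus $A'$ has the same utility and no larger leakage.

Let $\mathcal T$ be the set of projectors of feasible edits of rank at most $mq$, with one edit fixed for each. Each $T\in\mathcal T$ acts on $\mathbb R^{d\times p}\cong\mathbb R^n$ as an orthogonal projector of rank at most $r$.

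We use the Donsker–Varadhan inequality in the following form:
$$\text{if }\ \mathbb E\,e^{f(\Theta,o)}\le1\ \text{ for every fixed } o,\ \text{ then }\ \mathbb Ef(\Theta,O)\le I(\Theta;O). \tag{8}$$

### B.2 Proof of Lemma 1 (Midpoint)

**Lemma 1** (Midpoint). *Let $T$ be an orthogonal projector on a real Hilbert space. Suppose $\|V\|\le1$ and $\|TV\|\le b\le1$, and put $M=(1+b)/2$. Let $X$ be the orthogonal projection of $V$ onto any closed subspace, and put $\delta=M^2-\|TX\|^2$. Then:*

*(i) $\delta\ge0$;*

*(ii) if $b>0$, then $\|X-V^\circ\|^2\le\delta/b$, where $V^\circ=(V+TV/b)/2$;*

*(iii) $\|TX-M(2X-V)\|^2\le2\delta$;*

*(iv) $\|V-X\|\ge1-M-2\delta$.*

*Proof.* Put $R=2X-V$ and $\phi=\|TX\|$. Since $R$ is a reflection of $V$, we have $\|R\|\le1$. The identity $2TX=TV+TR$ gives $\phi\le M$, which is (i).

For (ii), put $g=TV/b$, so $\|g\|\le1$. Then
$$4\phi^2\le b^2+2b\langle g,R\rangle+1\le(1+b)^2-b\|g-R\|^2,$$
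and $g-R=2(V^\circ-X)$.

For (iii), note that $\langle TX,R\rangle=2\phi^2-\langle TX,TV\rangle\ge2\phi^2-b\phi$. Using $b=2M-1$ and $\phi\le M\le1$,
$$\begin{aligned}\|TX-MR\|^2&\le\phi^2-4M\phi^2+2Mb\phi+M^2\\&=(M-\phi)(M-\phi+4M\phi)\le(M-\phi)(M+3\phi)\le2\delta .\end{aligned}$$

For (iv), we have $\|V-X\|\ge\phi-b$. Moreover $M-\phi=\delta/(M+\phi)\le2\delta$ and $M-b=1-M$. □

### B.3 Proof of Theorem 2 (Menu)

**Theorem 2** (Menu). *For every federation, every $p$ and every $0<\eta\le1$, there is a set of at most $\exp(11r/\eta^2)$ feasible edits such that, for each $V\in\mathbb R^{d\times p}$, some member satisfies Eq. (3).*

*Proof.* For each matrix $X$, fix a minimizer $T(X)$ of $\|TX\|$ over $\mathcal T$. For each nonzero $T\in\mathcal T$, fix a $1/2$-net of the unit sphere of its range in $\mathbb R^n$, with at most $5^r$ points. For every $Y$, some point $G$ of this net satisfies $\langle Y,G\rangle\ge\frac78\|TY\|$. None of these choices involves $V$.

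The case $V=0$ is trivial. By homogeneity take $\|V\|=1$, and in this proof put $M=(1+\sqrt{\varepsilon^{\mathrm B}(V)})/2$. We maintain a unit matrix $X_k$ and write $\theta_k=\langle V,X_k\rangle$. Start from a fixed unit matrix, with its sign chosen so that $\theta_0\ge0$.

At step $k$, let $T_k=T(X_k)$. If $\|T_kV\|\le M+\eta$, output its edit. Otherwise, observe that $\theta_kX_k$ is an orthogonal projection of $V$. Optimality of $T_k$ and Lemma 1(i) give
$$\|T_k\theta_kX_k\|\le\|T(V)\theta_kX_k\|\le M .$$
Hence $\|T_k(V-\theta_kX_k)\|>\eta$, and some point $G$ in the net of $T_k$ has $\langle V-\theta_kX_k,G\rangle\ge7\eta/8$. Let $X_{k+1}$ be the normalization of $X_k+\eta G/2$.

Put $D=1+\frac\eta2\langle X_k,G\rangle+\frac{\eta^2}8$. The inequality $\sqrt{1+z}\le1+z/2$ gives $\|X_k+\eta G/2\|\le D\le13/8$. Also,
$$\langle V,X_k+\tfrac\eta2G\rangle\ge\theta_k\big(D-\tfrac{\eta^2}8\big)+\tfrac7{16}\eta^2\ge\theta_kD+\tfrac5{16}\eta^2 .$$
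Thus $\theta_{k+1}\ge\theta_k+\eta^2/6$, and there are at most $6/\eta^2$ updates.

The initial sign and the sequence of net indices determine the output. The number of outputs is therefore at most $3\cdot5^{6r/\eta^2}\le\exp(11r/\eta^2)$. □

**Certification.** Repeat entries until the menu has length $N_0=\lfloor\exp(11r/\eta^2)\rfloor$, and let $\pi$ be the law of a uniform entry. Output the selected edit with probability $1-1/N_0$, and otherwise sample from $\pi$. The resulting law lies between $\pi/N_0$ and $N_0\pi$, so the mechanism is $(11r/\eta^2,0)$-certified.

### B.4 Proof of Lemma 3 (Self-Coupling)

**Lemma 3** (Self-coupling). *Let $\nu$ be a finitely supported law on the ball of radius $2$ in $\mathbb R^n$, let $v=\mathbb E_\nu\|x\|^2$, and let $0<t\le n/4$. Some coupling $(x,x')$ of $\nu$ with itself satisfies*
$$t\,\mathbb E\langle x,x'\rangle-I(x;x')\ge\frac{t^2v^2}{4n}.$$

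*Proof.* Over real functions $f$ on the support, minimize
$$\tfrac12\,\mathbb E_{\nu\otimes\nu}\,e^{f(x)+f(x')+t\langle x,x'\rangle}-\mathbb E_\nu f .$$
The terms with $x=x'$ make this objective strictly convex and coercive. Its minimizer is unique, and so depends measurably on $\nu$. Stationarity says that $\nu(x)\nu(x')e^{f(x)+f(x')+t\langle x,x'\rangle}$ has both marginals equal to $\nu$. For this coupling,
$$t\,\mathbb E\langle x,x'\rangle-I(x;x')=-2\,\mathbb E_\nu f .$$

Let $\mu_j=\mathbb E_\nu[e^{f(x)}x^{\otimes j}]$. For a Haar orthogonal matrix $O$, the operator $P_j=\mathbb E\,O^{\otimes j}$ is an orthogonal projector. Let $\psi_n$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^n$. The coupling has total mass one, so
$$1=\sum_j\frac{t^j}{j!}\|\mu_j\|^2\ge\sum_j\frac{t^j}{j!}\langle\mu_j,P_j\mu_j\rangle=\mathbb E_{\nu\otimes\nu}\Big[e^{f(x)+f(x')}\psi_n\big(t\|x\|\|x'\|\big)\Big].$$
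Jensen's inequality now gives $-2\mathbb E_\nu f\ge\mathbb E_{\nu\otimes\nu}\log\psi_n(t\|x\|\|x'\|)$.

It remains to show that $\log\psi_n(z)\ge z^2/(4n)$ for $0\le z\le n$. Comparing coefficients in
$$\psi_n(z)=\sum_j\frac{z^{2j}}{2^j\,j!\;n(n+2)\cdots(n+2j-2)}$$
gives $\psi_n'=\frac zn\psi_{n+2}$, $\psi_{n+4}\le\psi_{n+2}$, and
$$\psi_n=\psi_{n+2}+\frac{z^2}{n(n+2)}\psi_{n+4}\le2\psi_{n+2}\qquad(0\le z\le n).$$
Hence $(\log\psi_n)'\ge z/(2n)$ on this interval, and integration finishes the proof. □

### B.5 Proof of Theorem 4 (Achievable Retention)

**Theorem 4** (Achievable retention). *Let $0<\varepsilon<\rho$. There are $C,\eta_1>0$, depending only on $\varepsilon/\rho$, such that Eq. (4) holds for all $m,p,q,d$ and all $0<\eta\le\eta_1$.*

*Proof.* Rescale $V$ so that $\rho=1$. Put $\sigma=(1-M)/2$ and suppose $\eta\le\sigma^4/32$. Assume first that the prior has finite support. For each support point fix $T^*(V)\in\mathcal T$ with $\|T^*(V)V\|\le b$.

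We work in the Hilbert space of random matrices with $\|Y\|_2^2=\mathbb E\|Y\|^2$. Multiplication by $T^*(V)$ is an orthogonal projector on this space. We build nested transcripts $W_0,W_1,\dots$, with $W_0$ empty, and set
$$X_k=\mathbb E[V\mid W_k],\qquad\delta_k=M^2-\|T^*(V)X_k\|_2^2,\qquad\Delta_k=\|X_{k+1}-X_k\|_2^2 .$$
Conditional expectation is an orthogonal projection. Lemma 1 therefore applies to every $X_k$, with the same $V^\circ$. The numbers $\delta_k$ and $\Delta_k$ are deterministic.

For the target $M^2+\eta$, always put $\kappa_k=0$. For the target $M^2-\eta$, put $\kappa_k=2\eta$ if $\delta_k\le8\eta$, and $\kappa_k=0$ otherwise.

*Step 1: the substitute.* In round $k$ we draw $V'$ with the same conditional law as $V$ given $W_k$. With $\tilde V=V-X_k$ and $\tilde V'=V'-X_k$, we arrange that
$$\mathbb E\langle\tilde V,\tilde V'\rangle=\kappa_k,\qquad I(V;V'\mid W_k)\le4n\kappa_k^2/\sigma^4. \tag{9}$$
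If $\kappa_k=0$, a conditionally independent draw does this.

Otherwise Lemma 1(iv) gives $\|\tilde V\|_2\ge2\sigma-16\eta\ge\sigma$. Apply Lemma 3 to the conditional law of $\tilde V$, with $t=4n\kappa_k/\sigma^4\le n/4$. Average over $W_k$ and apply Jensen's inequality to $v^2$. The resulting correlation $\kappa^*$ and conditional information $I^*$ satisfy
$$t\kappa^*-I^*\ge t^2\sigma^4/(4n)=t\kappa_k .$$
In particular $\kappa^*\ge\kappa_k$ and $I^*\le t\kappa^*$. Use this coupling with probability $\kappa_k/\kappa^*$, and the conditionally independent coupling otherwise. The correlation becomes $\kappa_k$, and convexity of relative entropy bounds the information by $t\kappa_k$. This proves Eq. (9).

*Step 2: the observation.* Let $T'=T^*(V')$ and $x=\|T'\tilde V\|_2^2$. With a fresh standard Gaussian matrix $\zeta$, put
$$Y=T'\tilde V+\sqrt{x/(2r)}\;T'\zeta,\qquad W_{k+1}=(W_k,V',Y).$$
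Comparing the conditional law of $Y$ with that of its noise term gives
$$I(V;Y\mid W_k,V')\le r, \tag{10}$$
which is trivial if $x=0$.

The conditional mean of $T'\tilde V$ given $W_{k+1}$ is $T'(X_{k+1}-X_k)$. Its mean squared error is at most that of $Y$, which is at most $x/2$ because $T'$ has rank at most $r$ on $\mathbb R^n$. Pythagoras gives $x\le\Delta_k+x/2$, so $x\le2\Delta_k$.

*Step 3: leakage of the proposal.* The pairs $(W_k,V')$ and $(W_k,V)$ have the same law. Hence $\|T'X_k\|_2^2=M^2-\delta_k$, and Lemma 1(iii) gives
$$T'X_k=M(X_k-\tilde V')+\Xi,\qquad\|\Xi\|_2^2\le2\delta_k .$$
We have $\mathbb E\langle X_k,\tilde V\rangle=0$. Since $\Xi$ is a function of $W_{k+1}$,
$$\mathbb E\langle\Xi,\tilde V\rangle=\mathbb E\langle\Xi,X_{k+1}-X_k\rangle\le\sqrt{2\delta_k\Delta_k}.$$
Expanding $V=X_k+\tilde V$ and using $2M\ge1$, we obtain
$$\begin{aligned}\|T'V\|_2^2&\le M^2-\delta_k-2M\kappa_k+2\sqrt{2\delta_k\Delta_k}+2\Delta_k\\&\le M^2-\delta_k/2-\kappa_k+6\Delta_k .\end{aligned} \tag{11}$$
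If $\|T'V\|_2^2$ meets the target, release the edit of $T'$. Otherwise call the round *failed* and continue. This test involves only expectations, so the stopping round is deterministic.

*Step 4: counting rounds.* For either target, Eq. (11) and the choice of $\kappa_k$ show that a failed round has
$$6\Delta_k>h_k:=\eta+\delta_k/4,\qquad h_k\in[\eta,2).$$
Suppose $J$ failed rounds have $h_k\in[h,2h)$, the first being $i$ and the last $j$. Orthogonality of martingale increments and Lemma 1(ii) give
$$\frac{(J-1)h}6\le\sum_{i\le k<j}\Delta_k=\|X_j-X_i\|_2^2\le\frac{2(\delta_i+\delta_j)}b\le\frac{32h}b .$$
So $J\le1+192/b$. Taking $h=\eta,2\eta,4\eta,\dots$ shows that there are $O(b^{-1}\log(1/\eta))$ rounds in all. Rounds with $\kappa_k\ne0$ have $h_k\le3\eta$, so there are only $O(1/b)$ of them.

The released edit is a function of the final transcript. The chain rule with Eqs. (9) and (10) proves Eq. (4) for finite priors.

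*Step 5: general priors.* Round $V$ to a finite $\eta/4$-net of its support. This changes the leakage of every edit by at most $\eta/2$. Run the mechanism on the rounded value, with $\eta/2$ in place of $\eta$ for the first target and $3\eta/2$ for the second. Data processing preserves the information bounds. Hence $\eta_1=\sigma^4/48$ suffices. □

### B.6 Proof of Theorem 5 (Necessary Retention)

Here an adapter may be any function of its party's block and an independent private seed. Leakage and utility are measured with the same decoder class, either all linear or all measurable functions of the outputs. In the linear case, outputs have finite variance.

Let $T$ be the covariance of the best predictor of $H$ in that class. The blocks of Section 3.4 are independent, so $T$ is block diagonal, and
$$0\preceq T\preceq I,\qquad\mathcal L=\operatorname{Tr}(V^\top TV),\qquad\mathcal U=\operatorname{Tr}(U^\top TU).$$
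The proof uses only these facts about the adapters.

**Theorem 5** (Necessary retention). *Let $0\le\varepsilon<\rho\le1$, $p\le q$ and $N>p$. In the federation of Eq. (5), every footprint in the support has $\rho(V)=\rho$ and $\varepsilon^{\mathrm B}(V)=\varepsilon$. Suppose a mechanism outputs adapters as above, with $\mathbb E\,\mathcal U\ge\tau$ and retention $\xi<\infty$. Put $\gamma=\sqrt{2\xi/(mp(N-p))}$. Then there is $u\ge0$ such that*
$$\sqrt{\mathbb E\mathcal L/\rho}\ \ge\ M+u/4-(1-M)\gamma. \tag{12}$$
*If also $q\ge4p$ and $u\le\bar u$ for some $0<\bar u\le(1-M)/2$, then*
$$\xi\ \ge\ r\Big(\frac{1-M}{20}\log\frac1{\bar u}-\frac12\Big). \tag{13}$$

*Proof.* Note that $V$ determines $(a,w)$, so $I(a,w;A)=\xi$. For tuples of random matrices, write
$$[F,G]=\frac1{mp}\sum_c\mathbb E\langle F_c,G_c\rangle .$$
With $v=\sqrt M\,a-\sqrt{1-M}\,w$, we have $[a,a]=[w,w]=1$ and $\mathbb E\mathcal L=\rho\,[v,Tv]$.

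*Step 1: the utility budget.* Let $K_c$ be the $q\times q$ task corner of $I-T_c$, and let $P_c=a_ca_c^\top$ on the task coordinates. Since $\mathcal U=1-\frac1{mq}\sum_c\operatorname{Tr}K_c$, the utility requirement reads $\frac1{mp}\sum_c\mathbb E\operatorname{Tr}K_c\le1-M$. Put $\alpha=[a,Ta]$ and $u=\alpha-M$. Then
$$\frac1{mp}\sum_c\mathbb E\operatorname{Tr}(K_cP_c)=1-\alpha,\qquad 0\le\frac1{mp}\sum_c\mathbb E\operatorname{Tr}\big(K_c(I-P_c)\big)\le u. \tag{14}$$

*Step 2: the free frames.* Let $F$ be the free part of $Ta$. The task part of $Ta$ has inner product $\alpha$ with $a$, and $T^2\preceq T$. Hence $[F,F]\le\alpha-\alpha^2$.

For every fixed matrix $\Theta$,
$$\mathbb E\,e^{\langle\Theta,w_c\rangle}\le e^{\|\Theta\|^2/(2(N-p))}. \tag{15}$$
To see this, take the QR decomposition $G=w_cR$ of an $N\times p$ standard Gaussian matrix. The factors are independent, and $D=\mathbb ER$ is diagonal with entries $\mathbb E\chi_{N-j+1}\ge\sqrt{N-p}$. Thus $\langle\Theta,w_c\rangle=\mathbb E[\langle\Theta D^{-1},G\rangle\mid w_c]$, and Jensen's inequality gives Eq. (15).

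The tuple $F$ is a function of $(A,a)$, and $I(w;A,a)=I(w;A\mid a)\le\xi$. By Eqs. (8) and (15), for every $\lambda>0$,
$$mp\Big(\lambda[F,w]-\frac{\lambda^2[F,F]}{2(N-p)}\Big)\le\xi .$$
Optimizing over $\lambda$ gives $[Ta,w]=[F,w]\le\gamma\sqrt{\alpha(1-\alpha)}$. Cauchy–Schwarz for the form $[\,\cdot\,,T\,\cdot\,]$ now yields
$$\sqrt{\mathbb E\mathcal L/\rho}\ \ge\ \frac{[Ta,v]}{\sqrt\alpha}\ \ge\ \sqrt{M\alpha}-\gamma\sqrt{(1-M)(1-\alpha)} .$$
Since $\alpha\ge M\ge\frac12$ and $\sqrt{M\alpha}-M=Mu/(\sqrt{M\alpha}+M)\ge u/4$, Eq. (12) follows.

*Step 3: the two floors.* Clearly $\|V\|^2=\rho$. For a fixed $V$ and a fixed feasible edit, the bound on $[F,w]$ holds with $\gamma=1$ by Cauchy–Schwarz. The same calculation then gives $\sqrt{\mathcal L/\rho}\ge2M-1=b$.

For equality, let party $c$ keep the task directions orthogonal to $a_c$, together with the columns of $g_c=\sqrt M\,a_c+\sqrt{1-M}\,w_c$. Then $\operatorname{Tr}K_c=p(1-M)$ and $g_c^\top v_c=bI_p$. This edit is feasible and has leakage $\rho b^2=\varepsilon$.

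*Step 4: the task frames.* Let $q\ge4p$, $\lambda\ge q/2$ and $\beta=\frac q5\log\frac{2\lambda}q$. We claim that a uniformly random rank-$p$ projector $P$ on $\mathbb R^q$ satisfies
$$\mathbb E\exp\Big(\beta\operatorname{Tr}(KP)-\lambda\operatorname{Tr}\big(K(I-P)\big)\Big)\le1\qquad\text{for all }0\preceq K\preceq I. \tag{16}$$
The left side is convex in $K$, so assume $K$ is a projector. Put $k=\min(\operatorname{rank}K,p)$, and choose orthonormal $f_1,\dots,f_k$ in its range. Then
$$\operatorname{Tr}(KP)\le k,\qquad\operatorname{Tr}\big(K(I-P)\big)\ge\sum_{j\le k}\|(I-P)f_j\|^2 .$$
By rotation invariance, we may instead fix $P$ and take the frame $(f_j)$ to be uniformly random.

Given its predecessors, $f_j$ is uniform on the sphere of a space of dimension $q'=q-j+1$. That space meets $\ker P$ in dimension at least $q-2p+1\ge h:=\lfloor q/2\rfloor$. So $\|(I-P)f_j\|^2$ is at least a variable $B$ with conditional law $\mathrm{Beta}(h/2,(q'-h)/2)$. Since $q'-h\ge2$, the factor $(1-z)^{(q'-h)/2-1}$ in its density is at most one. Therefore
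$$\mathbb E\,e^{-\lambda B}\le\frac{\Gamma(q'/2)}{\Gamma((q'-h)/2)}\,\lambda^{-h/2}\le\Big(\frac q{2\lambda}\Big)^{h/2}\le e^{-\beta}.$$
The second inequality uses $(\log\Gamma)'(z)\le\log z$, and the third uses $h/2\ge q/5$ for $q\ge4$. Multiplying these conditional bounds proves Eq. (16).

The $P_c$ are independent, and the $K_c$ are functions of $A$. Eqs. (8), (14) and (16) give
$$\xi\ge I(a;A)\ge mp\big(\beta(1-\alpha)-\lambda u\big).$$
Take $\lambda=q/(2\sqrt{\bar u})$. Then $\beta=\frac q{10}\log\frac1{\bar u}$, $1-\alpha\ge(1-M)/2$ and $\lambda u\le q/2$, which proves Eq. (13). □

**Other utility levels.** Add a party holding an independent standard Gaussian $H_0\in\mathbb R^q$, with $V_0=0$. Replace $y$ by $\sqrt{1-\vartheta}\,H_0+\sqrt\vartheta\,y$, where $0<\vartheta\le1$, and require $\tau=1-\vartheta(1-M)p/q$. This implies the same budget in Step 1, and the edit of Step 3 stays feasible when it keeps $H_0$. The theorem is unchanged. For $p=q$, these requirements cover $[M,1)$.

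**Certified mechanisms.** Suppose $\Pr(A\in S\mid V)\le e^\xi\pi(S)+\delta_0$ for all $S$. The part of the conditional law exceeding $e^\xi\pi$ has mass at most $\delta_0$. Move that mass to the identity edit. Expected utility does not fall, and expected leakage rises by at most $\rho\delta_0$. Every new conditional law is dominated by one fixed measure of mass $e^\xi+\delta_0$, so the retention is at most $\log(e^\xi+\delta_0)\le\xi+\delta_0$. Eq. (6) applied to the new mechanism gives the claim of Section 4. A reference law that depends on the retained records is covered by averaging over them, since their law does not depend on $V$.

### B.7 Proof of Theorem 6 (Third Floor)

**Theorem 6** (Third floor). *Let $0<\varepsilon<\rho\le1$. There are $c_0,C_0,\eta_0>0$, depending only on $\varepsilon/\rho$, with the following property. If $q\ge4p$, $m$ divides $d$, and $\eta:=|s|+\sqrt{r/n}\le\eta_0$, then*
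$$c_0\Phi\le\mathcal R(\varepsilon^{\mathrm M}+\rho s)\le C_0\Phi,\qquad\Phi=r\log\tfrac1\eta+n\min(s,0)^2 .$$

*Proof.* The function $\mathcal R$ is nonincreasing. If $s\ge\sqrt{r/n}$, then $s\ge\eta/2$, and the first bound in Eq. (4) applies at $\eta/2$. Otherwise apply the second bound at $\eta$, and note that $n\eta^2\le4r+2n\min(s,0)^2$. This proves the upper bound.

For the lower bound, use Theorem 5 with $N=d/m-q$. If $\eta_0\le1/2$, then $mp(N-p)\ge n-2r\ge n/2$, so $\gamma\le2\sqrt{\xi/n}$. A mechanism that meets the target has
$$\sqrt{\mathbb E\mathcal L/\rho}\le\sqrt{M^2+s}\le M+\frac s{2M}.$$
Together with Eq. (12) and $1-M\le1/2$, this gives
$$0\le\frac u4\le\frac s{2M}+\sqrt{\xi/n}. \tag{17}$$
For $s<0$, Eq. (17) implies $\xi\ge ns^2/4$.

It remains to obtain the logarithmic term. If $\xi\ge r/\eta$, then $\xi\ge r\log(1/\eta)$. Otherwise $\xi/n<r/(n\eta)\le\eta$, and Eq. (17) gives $u\le4\eta+4\sqrt\eta\le8\sqrt\eta$. For sufficiently small $\eta_0$, Eq. (13) with $\bar u=8\sqrt\eta$ gives
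$$\xi\ge\frac{1-M}{80}\,r\log\frac1\eta .$$
Averaging the two lower bounds completes the proof. □
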